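# FROM AMORTIZED RECOURSE TO CONSISTENCY: A GENERAL AND NEARLY TIGHT TRANSFORMATION FOR FULLY DYNAMIC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamic algorithm is consistent if it changes few elements of its solution at every update. Most dynamic algorithms bound these changes only on average. We show that the two requirements are almost equivalent when updates can be undone, the adversary is oblivious, and computation is unrestricted. Consider any known nonnegative objective and any fixed downward-closed constraint whose feasible sets have size at most $k$. Every $\alpha$-approximation with expected amortized recourse $C$ yields a randomized $(\alpha-\epsilon)$-approximation that makes $\mathcal O(C\log^2k/\epsilon)$ changes at every update of every execution. For fixed small $\epsilon$, we prove that this overhead is optimal for general objectives up to a factor $\mathcal O((\log\log k)^2)$. We also prove that no black-box transformation of this kind is computationally efficient. The theorem turns impossibility results for consistent algorithms into amortized lower bounds. In particular, maintaining a $(1/2+\gamma)$-approximate cut for weighted Max-Cut under edge updates requires $n^{\Omega(\gamma^2)}$ amortized recourse, even on bipartite graphs. Thus a random cut has the best constant ratio achievable with subpolynomial recourse.

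## 1 INTRODUCTION

A summary or recommendation list should not be rewritten after a small change in the data. Consistent submodular maximization formalizes this requirement by bounding the *recourse*, the number of changed elements, at each update (Dütting et al., 2024; 2025). Dütting et al. (2026) extended the study to insertions and deletions. Anonymous (2027), the starting point of this work, obtained a fully dynamic $(3-2\sqrt2-\epsilon)$-approximation for non-monotone objectives with $\mathcal O(\log k/\epsilon^2)$ changes per update.

Each of these algorithms is designed for a particular objective class and constraint. A bound on *average* recourse appears to offer little help, since an algorithm that is stable on average may replace its entire solution at one update. Dütting et al. (2025) raised the choice between the two notions and left the amortized one for future work. Both appear in Anonymous (2027): its theorems bound each update, while its Max-Cut experiments measure cumulative changes. That paper closes by asking about more general constraints.

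Under insertions alone, the two notions are far apart. With unlimited computation, amortized recourse $\mathcal O(\epsilon^{-1}\log(k/\epsilon))$ permits ratio $1-\epsilon$ for non-monotone submodular maximization (Buchbinder et al., 2025, Lemma B.2). In contrast, any fixed ratio above $1/4$ requires worst-case recourse polynomial in $k$ (Aggarwal, 2026). This suggests two questions about the fully dynamic setting.

> ***Q1.*** *How much harder is it to bound the recourse of every update than to bound its average?*
>
> ***Q2.*** *Do the approximation barriers for consistent algorithms also apply to ordinary amortized algorithms?*

**Our Contributions.** We answer both questions for problems with reversible updates, in the model of Section 1.2.

- For any nonnegative objective and fixed downward-closed constraint, CONSISTENTREHEARSAL converts amortized recourse $C$ into worst-case recourse $\mathcal O(C\log^2k/\epsilon)$ and loses $\epsilon$ in the ratio (Theorem 3.1). Submodularity is not needed. A lossless version, which also covers minimization, bounds the *expected* recourse of each update by $\mathcal O(C\log^2k)$ (Theorem 3.2).
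- The squared logarithm is essentially necessary. For fixed $\epsilon\le1/100$, we construct a non-submodular problem that is solved exactly with constant amortized recourse, but needs worst-case recourse $\Omega((\log k/\log\log k)^2)$ for ratio $1-\epsilon$ (Theorem 3.3).
- Any fixed ratio above $1/2$ for dynamic weighted Max-Cut requires polynomial amortized recourse (Theorem 4.1). The $1/4$ barrier for non-monotone submodular maximization also extends to amortized recourse when elements may be reinserted (Corollary 4.2).

The transformation is information-theoretic. It does not preserve running time, and Proposition D.1 shows that no black-box transformation can.

**Challenges and Techniques.** An amortized algorithm can save its budget and spend it at the one update where we need a good answer. Following its output slowly then fails at that update with certainty.

Our main idea is to make the algorithm spend its savings in advance. We run it on fictitious updates and then undo them, which we call a *rehearsal*. We choose the rehearsal that maximizes expected recourse minus a price per update. Afterwards, no short continuation is expensive, because an expensive one would have been included in the rehearsal.

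Real updates let the algorithm save again, so rehearsals must be repeated at every time scale. A rehearsal may itself move the solution arbitrarily far. We control this by raising the price slightly at each finer scale. The small price gaps cost one logarithm, and the number of scales costs another. The lower bound reproduces both losses in a single problem.

### 1.1 Additional Related Work.

**Consistent submodular maximization.** For monotone objectives under insertions, the optimal ratio with constant recourse is $2/3$ with unlimited computation (Dütting et al., 2025) and $2-\sqrt2$ with polynomially many queries (Fu et al., 2026). We borrow checkpoints and randomly timed transitions from Dütting et al. (2025; 2026), and use the feasible transition paths of Anonymous (2027). Those works build robust checkpoints from submodularity, whereas we extract them from an arbitrary amortized algorithm. Both applications use Aggarwal's (2026) device of freezing decisions through groups of decreasing size.

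**De-amortization.** Solomon & Solomon (2021) give a black-box reduction to small worst-case recourse for approximate matchings. Problem-specific methods are also known for clustering (Grilnberger & Skarlatos, 2026; Fan, 2026). Bernstein et al. (2019) obtain high-probability update-time bounds, starting from an expected bound for every update. We know of no earlier general transformation that starts from amortized recourse. Our penalized maximization is analogous to Ekeland's (1974) variational principle.

**Dynamic Max-Cut.** Wasim & King (2020) study the maintenance of $1/2$-approximate cuts in unweighted graphs. Our lower bound concerns weighted graphs.

### 1.2 Preliminaries

A *reversible dynamic problem* has an undirected graph of instances, with finite degrees and an initial instance $X_0$. An update moves along an edge, so it can be undone. Solutions are sets of size at most $k$, where $k\ge2$. A *history* $h$ is a finite walk from $X_0$, and $|h|$ is its number of updates.

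An algorithm $A$ knows the problem but not the future updates, which are fixed independently of its random tape. Write $A(h)$ for its solution after $h$, and $R(h)$ for its expected total recourse $\mathbb E\sum_t|S_t\triangle S_{t-1}|$ along $h$. The initial solution is free.

The algorithm has *amortized recourse* $C\ge1$ if, for some constant $C_0$ that may depend on the problem,
$$R(h)\le C|h|+C_0\qquad\text{for every history }h.$$
It is *$K$-consistent* if $|S_t\triangle S_{t-1}|\le K$ at every update of every execution.

A *packing problem* is a reversible problem with the following additional data:

- a fixed downward-closed family $\mathcal I$ of subsets of a finite universe, each of size at most $k$;
- an available set $U(X)$ for each instance, which changes by at most one element per update;
- an objective $f_X:\mathcal I\to\mathbb R_{\ge0}$ for each instance.

A set $S$ is feasible for $X$ if $S\in\mathcal I$ and $S\subseteq U(X)$. An $\alpha$-approximation is always feasible and satisfies $\mathbb E[f_{X_t}(S_t)]\ge\alpha\,\mathrm{OPT}_t$ for every update sequence and every $t\ge0$.

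Submodular maximization under cardinality, matroid, or knapsack constraints is the case $U(X)=X$ and $f_X=f$. Unlike Anonymous (2027), we allow a deleted element to be reinserted. In Max-Cut under edge updates, all vertices are available and the objective changes.

## 2 ALGORITHM DESIGN

Fix an algorithm $A$ with amortized recourse $C$. This section describes CONSISTENTREHEARSAL and the purpose of each component.

### 2.1 OVERALL ALGORITHM

Let $\sigma(a,b]$ be the walk formed by the real updates with indices in $(a,b]$. There are no updates with nonpositive indices. All simulations of $A$ use the same random tape.

**Algorithm 1** CONSISTENTREHEARSAL$(A,C,k,\epsilon)$

1. Set $L\leftarrow\lceil\log_2k\rceil$, $v\leftarrow\lceil2304\,CL^2/\epsilon\rceil$, and $c_j\leftarrow(3-j/L)C$ for $0\le j\le L$.
2. Draw the tape of $A$ and independent uniform shifts $\xi_j\in\{0,\dots,2^j-1\}$ for $1\le j\le L$.
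3. At each time $t\ge0$:
   - **Times.** Set $p_0\leftarrow t$ and $m_0\leftarrow1$. For $1\le j\le L$, let $r_j=(t-\xi_j)\bmod2^j$ and set
   $$p_j\leftarrow2^j\left(\left\lfloor\frac{t-\xi_j}{2^j}\right\rfloor-2\right),\qquad m_j\leftarrow\min\{r_j+1,\ 2^j-r_j\}.$$
   - **Histories.** Set $H_L\leftarrow\text{REHEARSE}(\sigma(0,p_L],c_L)$. For $j=L-1,\dots,0$, set
   $$H_j\leftarrow\text{REHEARSE}\big(H_{j+1}\,\sigma(p_{j+1},p_j],\ c_j\big).$$
   - **Path.** Set $Y_j\leftarrow A(H_j)$ and $Y_{L+1}\leftarrow\emptyset$. Join $Y_{L+1},Y_L,\dots,Y_0$ as in Section 2.4. Let $D_j$ be the position of $Y_j$ on this path.
   - **Output.** Let $W_t$ be the set at position
   $$z=\min\Big\{D_0,\ \min_{0\le j\le L}(D_{j+1}+vm_j)\Big\}.$$
   Output $S_t\leftarrow W_t\cap U(X_t)$.

### 2.2 REHEARSAL

For a price $c>C$, $\text{REHEARSE}(h,c)$ returns $h\lambda$, where $\lambda$ maximizes
$$R(h\lambda)-c|\lambda|$$
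over all closed walks at the endpoint of $h$, including the empty walk. Ties are broken by a fixed rule. A maximizer exists because degrees are finite and the expression tends to $-\infty$ as $|\lambda|$ grows.

The choice depends on *expected* recourse and never on the tape. Each simulated history is therefore an oblivious input to $A$.

### 2.3 MULTISCALE CHECKPOINTS

For $j\ge1$, the checkpoint times satisfy $2^{j+1}\le t-p_j<2^{j+2}$. Hence
$$0<p_j-p_{j+1}<2^{j+3}\qquad(0\le j<L).\tag{1}$$
The history $H_0$ ends at the current instance, so $Y_0$ has the guarantee of $A$.

Checkpoint times lie on a fixed grid, and the shift determines only when we switch between them. This keeps $A$ from tailoring the size of a transition to its exact starting time.

### 2.4 CONSISTENT OUTPUT

We join $Y_{j+1}$ to $Y_j$ by first removing $Y_{j+1}\setminus Y_j$ and then inserting $Y_j\setminus Y_{j+1}$, one element at a time in a fixed order. Every intermediate set belongs to $\mathcal I$. With $d_j=|Y_j\triangle Y_{j+1}|$, the positions are $D_{L+1}=0$ and $D_j=D_{j+1}+d_j$.

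The margin $m_j$ measures the time to the nearest switch at level $j$. Before a switch, the output retreats toward $Y_{j+1}$. Afterwards, it advances along the new path.

## 3 THEORETICAL ANALYSIS

We outline the arguments here. Complete proofs are in Appendices A and B.

**Approximation Ratio.** For every choice of shifts, the price gap $C/L$ gives $\mathbb E[d_j]=\mathcal O(CL2^j)$. A level-$j$ transition thus takes expected time $\mathcal O(CL2^j/v)$, and one occurs every $2^j$ updates. Summing over levels, the output differs from $Y_0$ at a fixed time with probability $\mathcal O(CL^2/v)$.

**Consistency.** The paths at two consecutive times share an initial segment. Both outputs lie at most $v$ steps beyond that segment, and their positions within it differ by at most $v$. This holds for every tape and every choice of shifts.

**Theorem 3.1.** *Suppose a packing problem has an $\alpha$-approximation with amortized recourse $C$. For every $\epsilon\in(0,1)$, CONSISTENTREHEARSAL is an $\mathcal O(C\log^2k/\epsilon)$-consistent $(\alpha-\epsilon)$-approximation.*

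**Performance Bounds for General Problems.** If we output $Y_0$ directly, we need no intermediate solutions and no assumption on feasibility.

**Theorem 3.2.** *Let $A$ have amortized recourse $C$ for a reversible dynamic problem. The algorithm that outputs $Y_0$ has expected recourse $\mathcal O(C\log^2k)$ at every fixed update. Its output is that of $A$ on a history that ends at the current instance and is independent of the tape of $A$.*

Thus it preserves feasibility and approximation exactly, for minimization as well as maximization.

**Lower Bound.** We construct a problem whose optimal solutions record the history of one amortized algorithm. That algorithm pools savings from many scales to pay for each expensive step. To avoid such a step, a consistent algorithm must exhaust the savings at many scales. It must then spend time loading the corresponding records into its solution. A nonuniform weighting of time ensures that these transitions cannot be hidden at unimportant updates.

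**Theorem 3.3.** *For every $\epsilon\in(0,1/100]$ and infinitely many $k$, there is a packing problem with cardinality constraint $k$ and $\{0,1\}$-valued objectives such that:*

*(i) a deterministic algorithm maintains an optimal solution with amortized recourse $8$;*

*(ii) every randomized $K$-consistent $(1-\epsilon)$-approximation has*
$$K=\Omega\left(\frac{\log^2k}{\epsilon\,\log^2(\epsilon^{-1}\log k)}\right).$$

## 4 APPLICATIONS

By Theorem 3.1, it suffices to prove a lower bound for consistent algorithms under insertions. The amortized lower bound under insertions and deletions then follows. Proofs are in Appendix C.

**Weighted Max-Cut.** The vertex set is fixed, and an update inserts or deletes one weighted edge. Recourse counts the vertices that change sides. A fixed random cut has ratio $1/2$ and no recourse.

**Theorem 4.1.** *For every fixed $\gamma\in(0,1/2]$ and all sufficiently large $n$, every randomized $(1/2+\gamma)$-approximation for dynamic weighted Max-Cut on $n$ vertices has amortized recourse $n^{\Omega(\gamma^2)}$. This holds even if the graph is always bipartite and all weights are positive integers at most $n$.*

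**Non-Monotone Submodular Maximization.** The same reasoning extends the barrier of Aggarwal (2026) to cumulative changes.

**Corollary 4.2.** *For every fixed $\gamma\in(0,3/4]$ and all sufficiently large $k$, there is a normalized nonnegative submodular function with the following property. Under cardinality constraint $k$, with deletions and reinsertions allowed, every randomized $(1/4+\gamma)$-approximation has amortized recourse $k^{\Omega(\gamma^2)}$.*

Both statements are also unconditional lower bounds on amortized update time for algorithms that write out each change to their solution.

## 5 CONCLUSION

For packing problems with reversible updates, the overhead of consistency over amortized recourse is $\log^2k$ in the worst case, up to $\log\log k$ factors and for fixed small $\epsilon$. Up to this overhead, the existence of a consistent algorithm under a new constraint is a question about amortized recourse. It remains open to remove the $\log\log k$ gap and to identify natural algorithms whose rehearsals can be found efficiently.

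# APPENDIX

Parameters introduced in Appendices B–D are local to each construction.

## A ANALYSIS OF CONSISTENTREHEARSAL

### A.1 THE REHEARSE SUBROUTINE

Call a history $h$ *$c$-stable* if $R(h\lambda)-R(h)\le c|\lambda|$ for every closed walk $\lambda$ at its endpoint. The output of $\text{REHEARSE}(\cdot,c)$ is $c$-stable, since appending a violating walk would improve the maximizer.

The next lemma is the only place where we use reversibility.

**Lemma A.1.** *Let $h$ be $c$-stable, let $\sigma$ be a walk of length $\ell$ from its endpoint, and let $c'>c>C$. Then $h'=\text{REHEARSE}(h\sigma,c')$ satisfies*
$$\mathbb E|A(h')\triangle A(h)|\le\frac{2cc'\ell}{c'-c}.$$

*Proof.* Write $h'=h\sigma\lambda$. The function $R$ is nondecreasing under extension. Comparing $\lambda$ with the empty walk gives
$$c'|\lambda|\le R(h')-R(h\sigma)\le R(h')-R(h).$$
The walk $\sigma\lambda\sigma^{-1}$ is closed, so stability gives
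$$R(h')-R(h)\le R(h\sigma\lambda\sigma^{-1})-R(h)\le c(2\ell+|\lambda|).$$
Together these imply $|\lambda|\le2c\ell/(c'-c)$, and hence $R(h')-R(h)\le2cc'\ell/(c'-c)$. Both simulations use the same tape. By the triangle inequality, their expected distance is at most $R(h')-R(h)$. □

Let $\Delta_j=d_0+\dots+d_j=D_0-D_{j+1}$. Applying the lemma at each level bounds these distances.

**Lemma A.2.** *For every time and every fixed choice of shifts, $\mathbb E[\Delta_j]\le288\,CL2^j$.*

*Proof.* For $i<L$, the history $H_{i+1}$ is $c_{i+1}$-stable. Both $c_i$ and $c_{i+1}$ are at most $3C$, and their difference is $C/L$. Lemma A.1 and (1) give
$$\mathbb E[d_i]\le18CL\cdot2^{i+3}=144\,CL2^i.$$
The same bound holds for $i=L$, since $d_L\le k\le2^L$. Sum over $i\le j$. □

### A.2 APPROXIMATION RATIO AND CONSISTENCY

The distance $\Delta_j$ and the margin $m_j$ both depend on $\xi_j$. The fixed grid limits this dependence to two cases.

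**Lemma A.3.** *For every fixed $t$, $\Pr[W_t\ne Y_0]\le\epsilon$.*

*Proof.* If $z<D_0$, then $\Delta_j>vm_j$ for some $j$. For $j=0$, Markov's inequality bounds the probability by $288CL/v$.

Let $j\ge1$ and fix all shifts except $\xi_j$. As $\xi_j$ varies, $p_j$ takes at most two values. Let $\Delta^*$ be the sum of the corresponding values of $\Delta_j$. Then $\Delta_j\le\Delta^*$, the variable $\Delta^*$ depends only on the tape, and $\mathbb E[\Delta^*]\le576\,CL2^j$.

The margin $m_j$ is independent of the tape and takes each positive integer value with probability at most $2/2^j$. Therefore
$$\Pr[\Delta_j>vm_j]\le\frac{2\,\mathbb E[\Delta^*]}{v2^j}\le\frac{1152\,CL}{v}.$$
A union bound over $L+1\le2L$ levels proves the claim. □

We next bound the movement of the output on every execution.

**Lemma A.4.** *At every update, $|S_t\triangle S_{t-1}|\le3v+1$.*

*Proof.* Let $j$ be the largest index for which $p_j$ changes from time $t-1$ to time $t$. It exists because $p_0$ always changes. The sets $Y_{j+1},\dots,Y_{L+1}$ are unchanged, so the two paths coincide up to position $D=D_{j+1}$.

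At both times $m_j=1$, so $z\le D+v$. The term $D_0$ and the terms with index at most $j$ in the definition of $z$ are at least $D$. Hence
$$\min\{z,D\}=\min\Big\{D,\ \min_{i>j}(D_{i+1}+vm_i)\Big\}.$$
Each $m_i$ changes by at most one, so this position changes by at most $v$. It follows that $|W_t\triangle W_{t-1}|\le3v$. The change in availability adds at most one. □

**Proof of Theorem 3.1.** The output is feasible because $W_t\in\mathcal I$ and $\mathcal I$ is downward closed. Conditional on the shifts, $H_0$ is a fixed history ending at $X_t$. Thus $Y_0$ is feasible and $\mathbb E[f_{X_t}(Y_0)]\ge\alpha\,\mathrm{OPT}_t$.

By Lemma A.3, $S_t=Y_0$ with probability at least $1-\epsilon$. Otherwise the loss is at most $\mathrm{OPT}_t$. Lemma A.4 gives the consistency bound. □

**Proof of Theorem 3.2.** Lemmas A.1 and A.2 do not use feasibility. Fix the shifts and let $j$ be the largest index for which $p_j$ changes. The two consecutive outputs are joined through their common set $Y_{j+1}$, so their expected distance is at most $576\,CL2^j$. At a fixed update, $p_j$ changes with probability $2^{-j}$. The expected recourse is therefore at most $576\,CL(L+1)$. The second assertion holds by construction. □

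## B THE LOWER BOUND

Let $L$ be an integer larger than a suitable absolute constant. Set
$$P=\lfloor10^{-6}L^2/\epsilon\rfloor,\qquad\rho=\frac{L}{160P}.$$
Let $b$ be the smallest odd integer at least $256(P+L)$, and put $T=b^L$ and $k=4T$. We prove that consistency $K<P$ is impossible.

### B.1 A WEIGHTING OF TIME

Write each $t\in\{0,\dots,T-1\}$ in base $b$ as $t_L\cdots t_1$. A *level-$j$ block* is an interval of $b^j$ numbers that share the digits $t_L,\dots,t_{j+1}$. Its children are indexed by $t_j$. The digit $(b-1)/2$ is *heavy*, and all other digits are *light*.

Let $\mu$ be the distribution with independent digits, each heavy with probability $1/2$ and otherwise uniform over the light digits. The *density* of a block is $\delta(Z)=\mu(Z)/|Z|$. Passing to the heavy child multiplies the density by $b/2$. Passing to a light child multiplies it by at least $1/2$.

A *station* is a block of level $1,\dots,L-1$ that is the heavy child of its parent. Its *core* is its own heavy child. The stations at each level have total mass $1/2$, so
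$$\sum_{Z\text{ station}}\mu(Z)\le L/2.\tag{2}$$

Put $r=\lceil\log_2L\rceil+5$. Call $t$ *special* if:

1. none of its digits is $0$ or $b-1$;
2. it has no $r$ consecutive light digits;
3. it lies in the cores of at least $L/10$ stations.

Under $\mu$, the first two conditions fail with probabilities at most $L/(b-1)\le1/255$ and $L2^{-r}\le1/32$. For the third, consider $\lfloor L/2\rfloor$ disjoint pairs of adjacent digits. Independently, each pair is entirely heavy with probability $1/4$, and each such pair gives a station. The third condition therefore fails with probability $o(1)$. For large $L$, the special times have mass at least $0.9$.

The following lemma shows that a sufficiently long interval near a special time has substantial mass.

**Lemma B.1.** *Let $s$ be special and lie in the core of a station $Z$.*

*(i) Every block $Q\subsetneq Z$ containing $s$ has $\delta(Q)\ge2\delta(Z)$.*

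*(ii) If $J\subseteq Z$ is a nonempty interval whose points are all within $3P|J|$ of $s$, then $\mu(J)\ge|J|\delta(Z)/16$.*

*Proof.* The digits leading from $Z$ to $Q$ begin with a heavy digit. Split them into groups, each consisting of a heavy digit followed by fewer than $r$ light digits. Each group multiplies the density by at least $(b/2)2^{-r}\ge2$. This proves (i).

For (ii), let $Q$ be the smallest block containing $s$ and $J$, and let $i$ be its level. Then $Q\subseteq Z$ and $\delta(Q)\ge\delta(Z)$. Every sub-block at most three levels below $Q$ has density at least $\delta(Z)/8$. This settles the case $i\le3$.

Suppose $i>3$. Some point of $J$ lies outside the level-$(i-1)$ block of $s$. Since $s_{i-1}\notin\{0,b-1\}$, that point is more than $b^{i-2}$ away from $s$. Hence
$$|J|\ge b^{i-2}/(3P)\ge4b^{i-3}.$$
At least half of $J$ is therefore covered by whole level-$(i-3)$ blocks contained in $J$. □

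### B.2 THE PROBLEM AND ITS AMORTIZED ALGORITHM

The instance graph is a complete $10kT$-ary tree with depths $0,\dots,T-1$. The initial instance is its root. We identify a *step* of a history with the entire prefix ending at that step. Its *location* and *depth* are those of its endpoint. A *stay* in a station $Z$ is a maximal run of consecutive steps with depths in $Z$.

Classify the steps in order. Consider a step of depth $t$ and a station $Z$ whose core contains $t$. The station is *open* if the current stay in $Z$ contains fewer than $\rho|Z|$ earlier expensive steps with depth in its core. Otherwise it is *closed*. The step is *expensive* if $t$ is special and at least $L/20$ of these stations are open.

**Lemma B.2.** *Every history $h$ has at most $|h|/P$ expensive steps.*

*Proof.* Consider a stay in a level-$j$ station $Z$ that reaches the core. Depth $0$ belongs to no station, so the stay begins at an end of $Z$. It therefore visits every depth of $Z$ on one side of the core.

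Of these depths, $(b-1)^j/2\ge|Z|/4$ have only light digits in their last $j$ positions. The lowest heavy digit of such a depth is in position $j+1$, so the depth determines $Z$. Thus no step is counted for two stays, and
$$\sum_{\text{stays reaching a core}}|Z|\le4|h|.$$

During one stay, $Z$ is open at no more than $\lceil\rho|Z|\rceil\le2\rho|Z|$ expensive steps in its core, since $\rho b\ge1$. Every expensive step has at least $L/20$ open stations. Their number $N$ therefore satisfies $NL/20\le8\rho|h|$, which gives $N\le|h|/P$. □

Give each expensive step $P$ private tokens and every other step one private token. Tokens inherit the location of their step. Let $\mathrm{Sol}(h)$ consist of the tokens of all steps of $h$. By Lemma B.2, $|\mathrm{Sol}(h)|\le2|h|$.

The universe consists of the tokens of histories of length at most $2T$. All tokens are always available, and every set of at most $k$ tokens is feasible. Set $f_X(S)=1$ if $S=\mathrm{Sol}(h)$ for a history $h$ of length at most $2T$ that ends at $X$. Otherwise set $f_X(S)=0$.

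**Proof of Theorem 3.3(i).** Maintain a history $h$ ending at the current instance and output $\mathrm{Sol}(h)$. If $|h|<2T$, append the next update. Otherwise start a new epoch, replacing $h$ by the direct path from the root to the new instance.

During the first epoch, the total recourse after $t$ updates is at most $2t$. Each epoch inserts at most $4T$ tokens. The first epoch lasts $2T$ updates, and every later completed epoch lasts at least $T$. Hence at most $t/T$ epochs have begun by any time $t>2T$. There are at most $4t$ insertions and no more removals than insertions. □

### B.3 THE COST OF CONSISTENCY

Suppose a $(1-\epsilon)$-approximation is $K$-consistent with $K<P$. Run it on a uniformly random root-to-leaf path $x_0,\dots,x_{T-1}$. Call $t$ *good* if $f_{x_t}(S_t)=1$, and let $\mathcal B$ be the set of all other times. Every fixed time belongs to $\mathcal B$ with probability at most $\epsilon$.

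Let $\mathcal E$ be the event that, for every $t\ge1$, the set $S_{t-1}$ has no token located in the subtree of $x_t$. The node $x_t$ is a uniform choice among $10kT$ children, made independently of $S_{t-1}$. Thus $\Pr[\mathcal E]\ge0.9$.

Let $Z$ be a station and $a=\min Z$. Call $Z$ *spoiled* if $a-1\in\mathcal B$. Call it *loaded* if it is not spoiled and, at some good time in $Z$, the solution contains the tokens of at least $\rho|Z|$ expensive steps that have depth in the core of $Z$ and location in the subtree of $x_a$.

We first show that being correct at special times forces many stations to be loaded or spoiled.

**Lemma B.3.** *On $\mathcal E$,*
$$\frac L{20}\big(0.9-\mu(\mathcal B)\big)\le\sum_{Z\text{ loaded}}\mu(Z)+\sum_{Z\text{ spoiled}}\mu(Z).$$

*Proof.* Let $t$ be special and good, and write $S_t=\mathrm{Sol}(h)$. The last step of $h$ is located at $x_t$, so all its tokens are new. Since $K<P$, that step is not expensive. At least $L/20$ stations whose cores contain $t$ are therefore closed.

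For each such $Z$, the current stay ends at $x_t$ and has no depth smaller than $a=\min Z$. It lies in the subtree of $x_a$, so $Z$ is loaded or spoiled. Sum over the special good times with weights $\mu(t)$. □

Conversely, loading stations forces times at which the solution is worthless.

**Lemma B.4.** *On $\mathcal E$, $\ \rho\sum_{Z\text{ loaded}}\mu(Z)\le64\,\mu(\mathcal B)$.*

*Proof.* Fix a loaded station $Z$, with $a=\min Z$, and one of its witnessing expensive steps $e$. Let $s$ be the depth of $e$. Let $t_2$ be the first good time at least $a$ whose solution contains the tokens of $e$, and let $t_1$ be the preceding good time. Then $t_2\in Z$, and $t_1\ge a-1$ because $Z$ is not spoiled.

A good solution contains all or none of the tokens of each step. The set $S_{t_1}$ contains none of those of $e$, by the choice of $t_2$ if $t_1\ge a$, and by $\mathcal E$ otherwise. Good solutions are closed under taking prefixes of steps, so $S_{t_1}$ also contains no token of a step extending $e$.

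The history represented by $S_{t_2}$ has at least $|t_2-s|$ steps after $e$. Consequently,
$$P+|t_2-s|\le K(t_2-t_1)<P(t_2-t_1).$$
Thus $J=\{t_1+1,\dots,t_2-1\}$ is a nonempty maximal interval of $\mathcal B$, and $J\subseteq Z$. Since $t_2-t_1\le2|J|$, every point of $J$ is within $3P|J|$ of $s$. Lemma B.1(ii) gives
$$\delta(Z)\le16\,\mu(J)/|J|.\tag{3}$$
Charge $\delta(Z)$ to the pair $(J,e)$. Each loaded station issues total charge at least $\rho|Z|\delta(Z)=\rho\mu(Z)$.

Now fix $J$. Every step $e$ charged with $J$ contributes $P$ tokens to $S_{t_2}\setminus S_{t_1}$, so there are at most $2|J|$ such steps. For a fixed pair $(J,e)$, all charging stations contain $s$ in their cores. They are nested, and their densities grow by factors of at least two by Lemma B.1(i). By (3), their total charge is at most $32\mu(J)/|J|$.

Hence $J$ receives at most $64\mu(J)$. Summing over the disjoint maximal intervals of $\mathcal B$ proves the lemma. □

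**Proof of Theorem 3.3(ii).** Combine Lemmas B.3 and B.4, multiply by the indicator of $\mathcal E$, and take expectations. Each station is spoiled with probability at most $\epsilon$. Using (2), we obtain
$$0.04L\le\frac L{20}(0.81-\epsilon)\le\frac{64\epsilon}{\rho}+\frac{\epsilon L}2=\frac{10240\,\epsilon P}{L}+\frac{\epsilon L}2<0.016L.$$
This is a contradiction, so $K\ge P=\Omega(L^2/\epsilon)$.

Finally, $\log k=\Theta(L\log(L/\epsilon))$ and $L\le\log_2k$. Hence $L=\Omega\big(\log k/\log(\epsilon^{-1}\log k)\big)$. □

## C PROOFS FOR SECTION 4

### C.1 WEIGHTED MAX-CUT

We first construct a layered random graph that is hard to cut when the layers must be decided in order.

Fix $m\ge2$ and put $D=m^2$. Let $\Lambda$ be a set of $2D^{m-1}$ points, paired by a fixed involution $\pi$ without fixed points. Initially each point is a class. The *opposite* of a class $Q$ is $\pi(Q)$.

In round $i=1,\dots,m-1$, partition the opposite pairs of classes uniformly at random into groups of $D$ pairs. In each group, choose one class from each pair by an independent fair coin. The union of the chosen classes and the opposite of this union become new classes. After round $m-1$, two classes remain.

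Let $\Pi_i$ average a function over the round-$i$ classes. Norms and inner products use the uniform probability measure on $\Lambda$.

**Lemma C.1.** *Condition on the rounds before $i$. For a fixed mean-zero function $F$, $\mathbb E\|\Pi_iF\|^2\le\|F\|^2/D$.*

*Proof.* A uniformly random new class consists of $D$ old classes, taken from distinct random pairs with independent orientations. The average of $F$ on each old class has second moment at most $\|F\|^2$. After averaging over orientations, a cross term is the expected product of two pair averages sampled without replacement. The pair averages sum to zero, so this expectation is nonpositive. Expand the square of the average of the $D$ terms. □

The *base graph* has vertex set $\Lambda\times[m]$, with the second coordinate giving the layer. For $i<j$, join $(p,i)$ to $(p',j)$ with weight $D^{m-i}$ whenever $p$ and $p'$ lie in opposite round-$i$ classes. Every vertex has total weight $D^m$ toward each other layer. Opposite classes remain opposite, so the two final classes define a bipartition.

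**Lemma C.2.** *Let $x_i:\Lambda\to\{-1,1\}$ assign sides to layer $i$, using only rounds up to $i$ and independent randomness. The expected fraction of weight cut is at most $1/2+3/\sqrt m$.*

*Proof.* The fraction cut is
$$\frac12-\frac1{m(m-1)}\sum_{i<j}\big\langle(\Pi_ix_i)\circ\pi,\ x_j\big\rangle.$$
Let $\bar x_i$ be the mean of $x_i$. Put $g_i=\Pi_ix_i-\bar x_i$ for $i<m$, and $F_j=\sum_{i<j}g_i$. Then $\|g_i\|\le1$ and $\|F_j\|\le m$.

For $j<m$, the function $F_j$ has mean zero and is determined before round $j$. Lemma C.1 gives $\mathbb E\|\Pi_jF_j\|\le1$. Since $g_j=\Pi_jg_j$,
$$\mathbb E\|F_{j+1}\|^2\le\mathbb E\|F_j\|^2+2\,\mathbb E\|\Pi_jF_j\|+1\le\mathbb E\|F_j\|^2+3.$$
Thus $\mathbb E\|F_j\|\le\sqrt{3m}$ for every $j\le m$. The sum in the cut formula equals
$$\sum_{i<j}\bar x_i\bar x_j+\sum_{j=2}^m\langle F_j\circ\pi,x_j\rangle\ \ge\ -\frac m2-\sum_{j=2}^m\|F_j\|.$$
The expected fraction is therefore at most $\frac12+\frac1{2(m-1)}+\sqrt{3/m}\le\frac12+\frac3{\sqrt m}$. □

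We now enlarge the early layers so that a consistent algorithm cannot revise them.

**Proof of Theorem 4.1.** Let $m=\lceil144/\gamma^2\rceil$, and let $N$ be the largest integer with $2|\Lambda|N^{m-1}\le n$. Take one copy of the same base graph for each word $w\in[N]^{m-1}$. Identify copies of a layer-$i$ vertex when their words agree in the first $m-i$ letters. Merge parallel edges by adding their weights.

Layer $i$ now has $|\Lambda|N^{m-i}$ vertices. Its edges to later layers have weight $D^{m-i}N^{i-1}\le n$. Pad the graph with isolated vertices. It remains bipartite, so its optimum equals its total weight.

Starting from the empty graph, stage $i$ inserts the edges from layer $i$ to later layers. The updates through stage $i$ reveal only rounds up to $i$. At most $m^2|\Lambda|^2N^{m-i-1}$ updates follow that stage. A $K$-consistent algorithm can therefore subsequently move at most a fraction
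$$\eta=Km^2|\Lambda|/N$$
of layer $i$.

Consider the cut that gives each layer its sides at the end of its own stage. Applying Lemma C.2 to each copy bounds its expected fraction by $1/2+3/\sqrt m$. Weighted degrees are equal within each layer, so later moves add at most $2\eta$ to this fraction. Every $K$-consistent algorithm thus has ratio at most
$$\frac12+\frac\gamma4+\frac{2Km^2|\Lambda|}N.\tag{4}$$

Edge updates among bipartite graphs with integer weights at most $n$ define a packing problem with $k=n$. Suppose it has a $(1/2+\gamma)$-approximation with amortized recourse $C$. Theorem 3.1 with $\epsilon=\gamma/2$ gives ratio $1/2+\gamma/2$ with $K=\mathcal O(C\log^2n/\gamma)$. By (4), $K=\Omega_\gamma(n^{1/(m-1)})$. Hence $C\ge n^{1/m}$ for sufficiently large $n$. □

### C.2 NON-MONOTONE SUBMODULAR MAXIMIZATION

For completeness, we include a variant of the worst-case construction of Aggarwal (2026), which builds on Buchbinder et al. (2019).

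**Proof of Corollary 4.2.** Put $m=\lceil64/\gamma^2\rceil$ and $\eta=1/\sqrt m$. Let $N$ be the largest integer with $2N^{m-1}\le k$. Take disjoint groups $V_1,\dots,V_m$ with $|V_i|=N^{m-i}$. Their union has at most $k$ elements.

For a set $S$, define $y_i=|S\cap V_i|/|V_i|$, $a_0=0$, and $a_i=(1-\eta)a_{i-1}+\eta y_i$. Let
$$f(S)=\sum_{i=1}^mm^{2i}y_i(1-a_{i-1}).$$
This function is normalized and nonnegative. It is submodular because it is quadratic with nonpositive cross coefficients.

Insert the groups in order. After $V_i$ arrives, the optimum is at least $m^{2i}$, and the earlier summands total at most $m^{2i-1}$. Let $\hat y_i$ be the fraction of $V_i$ that a $K$-consistent $\alpha$-approximation selects at this time. That fraction subsequently changes by at most $2K/N$. Define $\hat a_i$ from the $\hat y_i$ by the same recurrence. Then
$$\alpha\le\mathbb E[\hat y_i(1-\hat a_{i-1})]+\frac1m+\frac{2K}N.$$

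Let $\phi(a)=a-a^2/2$. Since $\hat y_i=\hat a_{i-1}+(\hat a_i-\hat a_{i-1})/\eta$ and $|\hat a_i-\hat a_{i-1}|\le\eta$,
$$\hat y_i(1-\hat a_{i-1})\le\frac14+\frac{\phi(\hat a_i)-\phi(\hat a_{i-1})}{\eta}+\frac\eta2.$$
Averaging over $i$ and telescoping gives $\alpha\le1/4+2/\sqrt m+2K/N$.

Apply Theorem 3.1 with $\epsilon=\gamma/2$ to a $(1/4+\gamma)$-approximation with amortized recourse $C$. The resulting algorithm must have $K\ge\gamma N/8$. Hence $C\ge k^{1/m}$ for sufficiently large $k$. □

## D LIMITS OF THE TRANSFORMATION

**Randomization.** Let the instance graph be a path of length $k$, and fix a set $Q$ of size $k$. Give $\emptyset$ value one except at the last instance, and give $Q$ value one except at the first. All other values are zero. Switching only when necessary is optimal and has amortized recourse one. A deterministic algorithm with positive ratio must change $k$ elements at some update. Theorem 3.1 therefore needs randomization.

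**Computation.** A black-box procedure accesses the objectives and the given algorithm only through calls. Each call evaluates one value $f_X(S)$ or simulates one update.

**Proposition D.1.** *Let $1\le K\le k/2$ and $d=\lfloor k/(2K)\rfloor$. Suppose a black-box procedure converts every exact algorithm with amortized recourse one, for any packing problem, into a $K$-consistent $1/2$-approximation. On some execution it makes more than $2^d/10$ calls before the first update.*

*Proof.* Let the instance graph be a binary tree of depth $d$, starting at the root. Choose a uniform leaf $x$ and, independently, a uniform $k$-subset $Q$ of a universe of size $10k$. Every set of size at most $k$ is feasible. Give $Q$ value one everywhere, give $\emptyset$ value one except at $x$, and set all other values to zero. The algorithm that outputs $\emptyset$ until it first visits $x$, and $Q$ from then on, is exact and has total recourse at most $k$.

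Until a call involves $x$ or $Q$, the answers do not depend on them. Among $2^d/10$ calls, such a call occurs with probability at most $1/5$. Otherwise $S_0$ agrees with a set chosen independently of $Q$. By Markov's inequality, that set contains at least $k/2$ elements of $Q$ with probability at most $1/5$.

On the direct path to $x$, the procedure adds at most $Kd\le k/2$ elements. It therefore outputs $Q$ at $x$ with probability at most $2/5$, contradicting its ratio. □
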